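# Sonar: Faster Exact Top-k Attention Prefill in Large Fixed Dimension at Polynomial Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free sparse attention scores each segment of the context through a summary and then reads only the promising segments. Guarantees for such summaries typically need small norms and a gap between segments. Geometric range searching needs neither, but in head dimension $d$ it takes time $t^{2-\Theta(1/d)}$ on $t$ tokens. We propose Sonar, a randomized algorithm whose segment summaries are computed modulo powers of 2 and 3. Assume that $d$ is fixed, that magnitudes and precision are bounded by $t^\beta$ for a fixed $\beta\ge1$, and that all queries are given at once, as in prefill. Sonar finds the exact top $k\le t^{4/5}$ tokens of every position with high probability. Its expected time is $O(t^{2-\gamma})$, where $\gamma=c_\varepsilon(d\beta)^{-1/3-\varepsilon}$ for any $\varepsilon>0$. It also computes every attention output to within $t^{-1/3}$ times the largest value entry. The same exponent holds for exact batch nearest neighbors and Euclidean minimum spanning trees on integer points bounded by $t^\beta$. These bounds improve the known exponents for every fixed $\beta$ and all sufficiently large $d$. The constants are far too poor for practical use.

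## 1 Introduction

Dot-product attention compares each token with all earlier ones, so a prompt of $t$ tokens costs $\Theta(t^2)$ operations per head. Often a few tokens carry most of the weight. The difficulty is to find them without computing all the scores.

Radar (Hao et al., 2025) poses this as a top-$k$ selection problem. It cuts the context into contiguous segments, sums a feature vector over each segment, and scores a whole segment with one inner product. Its features are random approximations of the exponential. Consequently, its stated guarantee asks for a gap between segments that grows exponentially with the squared norm of the queries and keys. This leaves open what segment summaries can achieve for an arbitrary attention head.

The known answers for arbitrary heads come from computational geometry. Gupta et al. (2025) compute attention at any temperature in time $\tilde O(t^{2-1/d})$. Huang and Chen (2026) improve this to $\tilde O(t^{2-2/(\lfloor d/2\rfloor+1)})$, which is also the best known time for finding just the top key of each query. The saving in the exponent has been of order $1/d$ since the work of Agarwal et al. (1991) and Matoušek (1992).

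There is a second obstacle at $1/\sqrt d$. Since $-\langle x,y\rangle^2=\langle x\otimes x,-y\otimes y\rangle$, top-1 selection in dimension $d$ detects orthogonal pairs in dimension $\sqrt d$. That task is Hopcroft's problem, whose known saving is again inversely proportional to the dimension. An algorithm that saves much more than $1/\sqrt d$ must therefore improve Hopcroft's problem too.

In this paper, we show that segment summaries pass both obstacles. Sonar (**s**earch **o**ver **n**umber-theoretic **a**ggregated **r**esidues) keeps Radar's contiguous segments and changes the features. It reduces the comparison of a score with a threshold to many short inner products. It reads each of them modulo a power of 2 and modulo a power of 3. The main technical step combines the two moduli at the sum of their costs in the exponent, where the standard method pays the product.

For prefill in fixed dimension, with magnitudes and precision bounded by $t^\beta$, the resulting saving is $c_\varepsilon(d\beta)^{-1/3-\varepsilon}$. For Hopcroft's problem on polynomially bounded integers it is $c_\varepsilon d^{-1/4-\varepsilon}$. The algorithm uses fast matrix multiplication across queries, so it does not apply to token-by-token decoding.

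## 2 Methodology

Section 2.1 fixes the notation and the problem. Section 2.2 describes the algorithm and explains its exponent. Section 2.3 states the guarantees, which are proved in the appendices.

### 2.1 Background

**Dot-product attention.** A head has queries, keys and values $q_i,k_i,v_i\in\mathbb R^d$ for $i\le t$. Its weights and outputs are
$$a_{i,j}=\frac1{z_i}\exp(\langle q_i,k_j\rangle/\sqrt d)\quad(j\le i),\qquad o_i=\sum_{j\le i}a_{i,j}v_j,$$
where $z_i$ makes the weights sum to one.

**Precision.** The input has *precision exponent* $\beta\ge1$ if, for some integer $B\le t^\beta$, all entries are multiples of $1/B$ in $[-B,B]$. Scores may thus be polynomially large and differ by polynomially small amounts. We work on a word RAM, and logarithms are in base 2. Constants in running times may depend on $d,\beta,\varepsilon$. Constants written $c_\varepsilon$ or $C_r$ depend only on their subscript.

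**Problem formulation.** Given all queries and keys, we want for each $i$ the $\min(k,i)$ indices $j\le i$ with the largest $a_{i,j}$. Ties are broken by index.

### 2.2 The proposed algorithm: Sonar

**Fingerprints.** Sampling gives each query a threshold that few keys exceed, and it remains to list those keys. We replace each comparison by a randomized test that accepts an unwanted pair with probability $O(2^{-\kappa})$, where $\kappa=\Theta(\gamma\log t)$. The test depends on a single inner product of $O(\kappa)$-bit integers in dimension $M=O(d\beta/\gamma)$.

**Two modular views.** Using number fields, we recover this inner product from $O(\kappa)$ short inner products, which we call *probes*. Almost all probes have size at most about $\sqrt M$. Such a probe is determined by its residues modulo a power of 2 and a power of 3, each of size about $M^{1/4}$. Any function of the residues for one modulus has about $2^{\kappa M^{1/4}}$ features.

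**Accelerated segment search.** The score of a segment is the parity of the number of accepted keys in a random subset of it. This is a sum of products of two factors, one of low rank modulo 2 and one of low rank modulo a power of 3.

The standard method evaluates the first factor over the integers. Its values can then be as large as its rank, and the second factor needs enough precision to hold them. That raises the number of features to about $2^{\kappa\sqrt M}$. We instead write each entry of a low-rank product as a short sum. Every term either has rank one or is shared by many entries. The shortness keeps the integers small, and the sharing keeps the computation fast.

**The overall algorithm.** Segments have about $2^{\kappa/4}$ tokens, and a query reads only the segments whose score is odd. The features must number at most a small power of $t$, which requires roughly
$$\gamma\,(d\beta/\gamma)^{1/4}\ll1.$$
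Hence $\gamma\approx(d\beta)^{-1/3}$. Appendix A lists the steps.

### 2.3 Theoretical justifications

The first lemma constructs the two views. It is essential that the number of probes and the message length do not grow with $M$.

**Lemma 1 (two views).** For each integer $r\ge16$ there is $C_r$ such that the following holds for every fixed $M\ge C_r$ and all large $\kappa$. There are a power $m_2$ of 2 and a power $m_3$ of 3, both at most $36M^{1/4+2/r}$, and a random choice of:

- maps $X_l,Y_l:\{0,\dots,2^{3\kappa}-1\}^M\to\mathbb Z^M$ for $l=1,\dots,\ell$, where $\ell\le C_r\kappa$;
- a function $\mathrm{msg}$ on $(\mathbb Z/m_3)^\ell$ whose output has at most $C_r\kappa$ bits;
- a function $\mathrm{dec}$.

For every fixed $x,y$, the probes $\delta_l=\langle X_l(x),Y_l(y)\rangle$ satisfy
$$\Pr\Big[\mathrm{dec}\big(\delta\bmod m_2,\ \mathrm{msg}(\delta\bmod m_3)\big)\ne\langle x,y\rangle\Big]\le2^{-\kappa}.$$
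The construction and each evaluation take time $2^{O(\kappa)}$, with an absolute constant in the exponent.

The second lemma computes the segment scores.

**Lemma 2 (segment scores).** For each $\eta\in(0,1]$ there is $c_\eta>0$ such that the following holds. Let $K,K'$ be $0/1$ matrices with $n$ rows, whose columns form $n'$ groups of $E$ columns each. Assume $\sqrt n\le n'\le n$ and $n^{\Omega(1)}\le E\le n^{c_\eta}$. Suppose we are given factorizations
$$K\equiv XY\pmod 2,\qquad K'\equiv X'Y'\pmod P$$
of inner dimension $D\le n^{c_\eta}$, where $E^2\le P\le n^{O(1)}$. Then the parity of $\sum_{e\in\text{group}}K_{i,e}K'_{i,e}$ can be computed for all rows $i$ and all groups in total time $n^{1+o(1)}n'E^\eta$.

Together they give a reporting algorithm.

**Theorem 3 (reporting).** For each $\varepsilon>0$ there is $c_\varepsilon\in(0,1/50]$ such that the following holds for all fixed $d,\beta\ge1$. Take two lists of $n$ vectors in $\mathbb Z^d$ with entries bounded by $n^\beta$. One can report

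- **(a)** all pairs with $\langle x,y\rangle>0$, with $\gamma=c_\varepsilon(d\beta)^{-1/3-\varepsilon}$;
- **(b)** all pairs with $\langle x,y\rangle=0$, with $\gamma=c_\varepsilon d^{-1/4-\varepsilon}$.

The expected time is $O(n^{2-\gamma}+Zn^{3\gamma})$, where $Z$ is the number of such pairs. No other pair is reported. The probability of missing any is at most $n^{-10}$.

Our main theorem follows.

**Theorem 4 (attention prefill).** For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds for every fixed dimension $d$ and precision exponent $\beta$. Let $\gamma=c_\varepsilon(d\beta)^{-1/3-\varepsilon}$ and $k\le t^{4/5}$. Given all $t$ queries, keys and values, Sonar runs in expected time $O(t^{2-\gamma})$. With probability at least $1-1/t$ it returns, for every position $i$,

1. the exact top-$k$ tokens among $j\le i$, and
2. a vector $\hat o_i$ with $\|\hat o_i-o_i\|_\infty\le t^{-1/3}\max_j\|v_j\|_\infty$.

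Lemmas 1 and 2 are proved in Appendix B, and the theorems in Appendix C.

## 3 Comparisons

**Competing methods.** Table 1 lists the saving $\gamma$ in a running time $n^{2-\gamma}$, ignoring lower-order factors in the earlier bounds.

| Problem | Earlier saving | This paper |
|---|---|---|
| Attention prefill, error $n^{-1/3}$ for bounded values | $2/(\lfloor d/2\rfloor+1)$ (Huang and Chen, 2026) | $c_\varepsilon(d\beta)^{-1/3-\varepsilon}$ |
| Batch maximum inner product | $2/(\lfloor d/2\rfloor+1)$ (Matoušek and Schwarzkopf, 1993) | $c_\varepsilon(d\beta)^{-1/3-\varepsilon}$ |
| Bichromatic closest pair, Euclidean minimum spanning tree | $2/(\lceil d/2\rceil+1)$ (Agarwal et al., 1991) | $c_\varepsilon(d\beta)^{-1/3-\varepsilon}$ |
| Hopcroft's problem | $\Theta(1/d)$ (Chazelle, 1993) | $c_\varepsilon d^{-1/4-\varepsilon}$ |

*Table 1: Our bounds are Monte Carlo. They assume fixed $d$, with magnitudes and precision bounded by $n^\beta$.*

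**Geometric consequences.** The third row follows from top-1 selection. Minimizing $\|x-y\|^2$ over $y$ is the same as maximizing $\langle(2x,-1),(y,\|y\|^2)\rangle$. For a minimum spanning tree, run Borůvka's algorithm with consistent tie-breaking. In each round, split the points by each bit of their component's label, and find nearest neighbors across each split. This takes $O(\log^2n)$ batch searches. The fourth row is Theorem 3(b), stopped at the first pair found.

**Limitations.** The constant $c_\varepsilon$ is extremely small, so nothing is gained at a head dimension such as 128. The earlier geometric bounds have no dependence on $\beta$ in the exponent. Huang and Chen also reach any inverse-polynomial output error, whereas we guarantee only $t^{-1/3}$. Our token selection is exact.

## 4 Related work

**Context reduction.** Radar sums the positive random features of Choromanski et al. (2021) over contiguous segments. We keep its pattern of scoring segments and then reading them. Estimating the remaining softmax mass by uniform sampling is due to Mussmann et al. (2017). Zharkov et al. (2026) study reductions from attention to inner product search more generally.

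**Complexity of attention.** Alman and Song (2023) identify the role of entry size in logarithmic dimension. Under the Strong Exponential Time Hypothesis, exact maximum inner product needs nearly quadratic time once the dimension grows (Chen, 2018; Saha et al., 2026). Some dependence of $\gamma$ on $d$ is therefore expected. Saha et al. use number-theoretic techniques to turn Boolean vectors into low-dimensional integer vectors. Lemma 1 goes in the opposite direction.

**Algebraic algorithms.** Summing low-rank tests over groups is the polynomial method (Abboud et al., 2015; Chan and Williams, 2016). Several other ingredients are borrowed:

- Nested samples that confine a sum to a short window come from Alman and Williams (2015).
- Splitting a count between two primes comes from Barrington et al. (1994). The standard way to combine moduli is that of Beigel and Tarui (1994).
- Our use of number fields follows the codes of Lenstra (1986), in the spirit of Chudnovsky and Chudnovsky (1988).
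- The identity in Lemma 7 is a form of Schönhage's (1981). The idea of separating its powers into a few private terms and many shared ones is due to Alman and Vassilevska Williams (2026). We cite that work from memory and prove everything we use from it.

To our knowledge, Lemmas 1 and 2 and their consequences are new.

## 5 Conclusion

For prefill in large fixed dimension at polynomial precision, summaries of contiguous segments find the exact top tokens faster than the known range searching algorithms. They need no gap between scores and no small norms. The same method improves the exponents of several classical geometric problems on bounded integer inputs.

## Reproducibility statement

The paper contains no experiments. Beyond textbook facts, the proofs use only the two results stated at the start of Appendix B.

## Appendix A: Complete algorithm

The core routine receives $n$ query fingerprints and $n$ key fingerprints in $\{0,\dots,2^{3\kappa}-1\}^M$. It also receives a set $\mathcal A$ of integers whose membership is testable in polylogarithmic time. It reports the pairs with $\langle x,y\rangle\in\mathcal A$.

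**Algorithm 1 (segment search).** Cut the keys into contiguous segments of length $S=\lceil2^{\kappa/4}\rceil$. Repeat the following $O(\log n)$ times.

1. Draw the maps of Lemma 1 and a uniform bit $\chi_y$ for each key.
2. Give each segment one column $(y,g)$ for each of its keys $y$ and each possible message $g$. Define
$$K_{x,(y,g)}=\chi_y\cdot\mathbf 1[\mathrm{dec}(\delta\bmod m_2,\,g)\in\mathcal A],\qquad K'_{x,(y,g)}=\mathbf 1[\mathrm{msg}(\delta\bmod m_3)=g],$$
where $\delta$ is the probe vector of $(x,y)$.
3. Factor $K$ modulo 2 and $K'$ modulo a power of 3, using Lemma 6 below.
4. Compute the parity for every query and segment, using Lemma 2.
5. Wherever the parity is odd, read the segment and report its keys with $\langle x,y\rangle\in\mathcal A$.

Appendix C analyzes this routine and supplies the fingerprints and thresholds.

## Appendix B: Essential lemmas

We use two published results.

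**(F1)** (Coppersmith, 1982.) An $s\times\lfloor s^{0.17}\rfloor$ integer matrix and an $\lfloor s^{0.17}\rfloor\times s$ integer matrix, with polylogarithmic-bit entries, can be multiplied in time $s^{2+o(1)}$.

**(F2)** (Golod and Shafarevich, 1964; see Roquette, 1967.) Some real quadratic field has an infinite 2-class field tower. Hence there is an absolute constant $\rho_0\ge1$ such that, for every power of two $f\ge2$, some totally real number field of degree $f$ has discriminant at most $\rho_0^f$.

Such a field and an integral basis can be found in time $2^{\mathrm{poly}(f)}$. Indeed, the proof of Hermite's theorem gives a defining polynomial with $\mathrm{poly}(f)$-bit coefficients, and we can try them all. Write $\mathcal O$ for the ring of integers and $\sigma=(\sigma_1,\dots,\sigma_f)$ for the real embeddings. Every nonzero $\alpha\in\mathcal O$ satisfies $\prod_l|\sigma_l(\alpha)|\ge1$.

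### B.1 The two views

**Lemma 5.** Let $\rho=32\rho_0$. Every axis-parallel box in $\mathbb R^f$ whose half-sides have product at least $\rho^f$ contains a point of $\sigma(\mathcal O)$.

*Proof.* Rescale the coordinates so that all half-sides equal 1, and let $\Lambda$ be the rescaled lattice. The dual of $\sigma(\mathcal O)$ is the image of the inverse different, whose nonzero elements have norm at least $\rho_0^{-f}$ in absolute value. So every nonzero $\xi\in\Lambda^*$ has $\prod_l|\xi_l|\ge32^f$.

For $e\in\mathbb Z_{\ge0}^f$, put $V_e=2^{e_1+\dots+e_f}$. Slice the box $\prod_l[-2^{e_l},2^{e_l}]$ along one axis into $\lfloor2^fV_e/32^f\rfloor+1$ boxes of volume less than $32^f$. Each holds at most one point of $\Lambda^*$. The whole box thus holds at most $2^fV_e/32^f$ nonzero points.

Let $\psi(x)=\prod_l\max(0,1-|x_l|)$. Its Fourier transform satisfies $\hat\psi(0)=1$ and $|\hat\psi(\xi)|\le\prod_l\min(1,\xi_l^{-2})$. If $e$ is the smallest index whose box contains $\xi$, this bound is at most $4^fV_e^{-2}$. Therefore
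$$\sum_{0\ne\xi\in\Lambda^*}|\hat\psi(\xi)|\le\Big(\frac{8}{32}\Big)^f\sum_eV_e^{-1}=2^{-f}<1.$$
By Poisson summation, $\sum_{\lambda\in\Lambda}\psi(\lambda-x)>0$ for every center $x$. ∎

**Proof of Lemma 1.** Call the holder of $\delta\bmod m_3$ the *sender* and the holder of $\delta\bmod m_2$ the *receiver*. Throughout, $M$ is large in terms of $r$, and $\kappa$ is large in terms of $M$.

*Step 1: shorten the entries.* We have $\langle x,y\rangle<2^{7\kappa}$. Put $b=\lceil2\log\kappa\rceil$, and take $\nu=\lceil21\kappa/b\rceil$ distinct primes in $[2^b,2^{b+1})$. Two different integers in $[0,2^{7\kappa})$ agree modulo fewer than $\nu/3$ of them. So $\langle x,y\rangle$ can be recovered by exhaustive search even if $\nu/3$ of its residues are wrong.

It therefore suffices to compute the inner product of two vectors with entries in $[0,2^{b+1})$, using $O_r(b)$ probes and message bits, with failure probability at most $2^{-b}$. We run that procedure independently on the residues of $x$ and $y$ modulo each prime. The totals are then $O_r(\kappa)$, and the overall failure probability is at most $2^\nu2^{-b\nu/3}\le2^{-\kappa}$. From now on, the entries lie in $[0,2^{b+1})$.

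*Step 2: pass to a number field.* Take a field from (F2) with $4b\le f\le8b$. By Lemma 5, each integer $a\in[0,2^{b+1})$ has a representative $\tilde a\in\mathcal O$ with
$$|\sigma_1(\tilde a)-2^{-b}a|\le2^{-3b},\qquad|\sigma_l(\tilde a)|\le4\rho^2\quad\text{for all }l.$$
Put $z=\sum_{i\le M}\tilde x_i\tilde y_i$. Then
$$|4^b\sigma_1(z)-\langle x,y\rangle|\le5M2^{-b}\le1/10.\tag{1}$$

*Step 3: define the probes.* Let $Q=\lceil M^{1/r}\rceil$, and fix an embedding $l$. Expand each $\sigma_l(\tilde x_i)$ and $\sigma_l(\tilde y_i)$ in base $Q$ to $2r$ fractional places, with integer digits of absolute value at most $Q$. This changes $\sigma_l(z)$ by $O(MQ^{-2r})\le1/10$. It leaves a linear combination of $(2r+1)^2$ inner products of digit vectors.

Draw sets $[M]=I_0\supseteq I_1\supseteq\dots\supseteq I_r$, keeping each element independently with probability $1/Q$ at each stage. For one digit inner product, let $T_j$ be its restriction to $I_j$. Then
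$$T_0=\sum_{j<r}Q^j(T_j-QT_{j+1})+Q^rT_r.$$
The probes are the numbers $T_j-QT_{j+1}$ and $T_r$. Each is an integer inner product of length $M$.

Each difference is a sum of $M$ independent mean-zero terms bounded by $Q^3$. The probe $T_r$ has independent terms bounded by $Q^2$, and its mean is at most $Q^2$ in absolute value. Put $W=Q^4\sqrt M$, and call $l$ *good* if all its probes lie in $[-W,W]$. By Hoeffding's inequality, $l$ is bad with probability $O_r(e^{-Q^2/2})\le e^{-Q}$. We use independent samples for different $l$.

In summary, each embedding has $O(r^3)$ probes $\delta_{l,\tau}$, and
$$\Big|\sigma_l(z)-\sum_\tau\omega_\tau\delta_{l,\tau}\Big|\le1/10\tag{2}$$
for fixed coefficients with $|\omega_\tau|\le Q^r$.

*Step 4: convert residues to additive shares.* Choose a power $m_2$ of 2 in $[3\sqrt W,6\sqrt W)$ and a power $m_3$ of 3 in $[3\sqrt W,9\sqrt W)$. Both are at most $36M^{1/4+2/r}$, and $m=m_2m_3\ge9W$.

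By the Chinese remainder theorem, each probe satisfies $\delta\equiv\lambda+\lambda'\pmod m$, where the sender knows $\lambda\in[0,m)$ and the receiver knows $\lambda'$. The sender transmits the two bits $\lfloor4\lambda/m\rfloor$. If $|\delta|\le W$, this confines $\delta-\lambda$ to an interval of length $m/4+2m/9<m$. The receiver then determines $\delta-\lambda$ from $\lambda'$.

Now apply the coefficients in (2) to these shares. The sender obtains a vector $A\in\mathbb R^f$ and the receiver a vector $A'$, with
$$|A_l+A'_l-\sigma_l(z)|\le1/10\quad\text{for every good }l.$$
Also $\|A\|_\infty=O_r(Q^rm)\le M^2/2$.

*Step 5: send a short description of $A$.* By Lemma 5, the sender can choose $\alpha\in\mathcal O$ with $\|A-\sigma(\alpha)\|_\infty\le\rho$. It transmits each coordinate of $A-\sigma(\alpha)$ to within $1/10$, and $\sigma_1(\alpha)$ to within $4^{-b}/10$. This takes $O(f+b+\log M)=O(b)$ bits.

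The receiver now knows $\sigma_l(z-\alpha)$ to within $1/5$ for every good $l$. All conjugates of $z-\alpha$ are at most $M^2$ in absolute value. Put $\mu=1/(8\log(2M^2))$. The probability that more than $\mu f$ embeddings are bad is at most $2^fe^{-Q\mu f}\le2^{-b}$.

Suppose this does not happen. The receiver searches for an element of $\mathcal O$ with all conjugates at most $M^2$ in absolute value that matches its estimates to within $1/5$ in all but $\mu f$ places. The element $z-\alpha$ qualifies. The difference of two qualifying elements has norm at most
$$(2/5)^{f/2}(2M^2)^{2\mu f}=(2/5)^{f/2}2^{f/4}<1$$
in absolute value, so it is zero. Hence the receiver finds $z-\alpha$. It adds the transmitted value of $\sigma_1(\alpha)$ to $\sigma_1(z-\alpha)$ and recovers $\langle x,y\rangle$ by rounding, using (1).

All computations in the field take time $2^{\mathrm{poly}(b)}=2^{o(\kappa)}$. The search in Step 1 takes time $2^{O(\kappa)}$. ∎

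### B.2 Features for one modulus

The next lemma is a standard form of modulus amplification.

**Lemma 6.** Let $m$ be a power of a prime $p$, and let $F:(\mathbb Z/m)^\ell\to\{0,1\}$. Suppose $\delta_1(x,y),\dots,\delta_\ell(x,y)$ are integer inner products of length $M$. For $a\ge1$, the matrix $F(\delta(x,y))$ has a factorization modulo $p^a$ of inner dimension
$$D\le(6Mm)^{m(\ell+a)}.$$
The row factor does not depend on $F$. Given the table of $F$, each row and column of the factors can be computed in time polynomial in this bound.

*Proof.* Reduce all entries to $[0,m)$, and write each product as $uv=\sum_{0\le i,j<m}\mathbf 1[i<u]\,\mathbf 1[j<v]$. We may then assume that each $\delta_l$ is an inner product of Boolean vectors of length $Mm^2$.

Let $\Delta_l$ be the forward difference in coordinate $l$. Newton's formula gives
$$F(\delta)=\sum_{j\in\mathbb Z_{\ge0}^\ell}(\Delta^jF)(0)\prod_l\binom{\delta_l}{j_l}.$$
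We have $(T-1)^m\equiv T^m-1\pmod p$ as polynomials. So on $m$-periodic functions, $\Delta_l^m$ is $p$ times an integer combination of shifts. The coefficient $(\Delta^jF)(0)$ is therefore divisible by $p^{\sum_l\lfloor j_l/m\rfloor}$. It vanishes modulo $p^a$ once $\sum_lj_l\ge m(\ell+a)$.

Each product of binomials is a sum over subsets of $\sum_lj_l$ Boolean coordinates. Each summand is a monomial in the bits of $x$ times the same monomial in the bits of $y$. We put the coefficients in the column factor. Among the $\ell Mm^2$ coordinates there are at most $(e(1+Mm))^{m(\ell+a)}$ subsets of size below $m(\ell+a)$, which gives the bound. ∎

### B.3 Short sums for a low-rank product

**Lemma 7.** Let $L\ge4$ be a perfect square and let $j,h\ge1$ be integers. Put $R=2^{8j}$ and $s=L^j$. There are an integer $N=R^{O_L(h)}$ and a family $\mathcal B$ of $s$-element subsets of $[N]^2$, with repetitions allowed, such that the following hold.

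Every position $w\in[N]^2$ lies in at most $hR$ sets of $\mathcal B$. Moreover, let $XY$ be an integer product of inner dimension at most $R^{h+1}$, with rows indexed by $(I,u)$ and columns by $(J,v)$, where $u,v\in[N]$. Then for $w=(u,v)$,
$$(XY)_{(I,u),(J,v)}=\sum_{\tau=1}^Ra_{w,\tau}(I)\,b_{w,\tau}(J)+\sum_{B\in\mathcal B:\,w\in B}(X_BY_B)_{I,J}.\tag{3}$$
Each $X_BY_B$ has inner dimension at most $R^{h+1}$. The quantities $a$ and $X_B$ are integer linear functions of $X$ alone, and $b$ and $Y_B$ are integer linear functions of $Y$ alone. They can be computed with $\mathrm{poly}(N)$ operations per row or column.

We call the terms of the first sum *private* and those of the second *shared*.

*Proof.* **The basic identity.** Let $N_0=\sqrt L\cdot3^{L-1}$, and consider an $N_0\times N_0$ product of inner dimension 4. Tile it with $L$ squares of side $3^{L-1}$.

For $\mathbf i,\mathbf j\in[3]^L$, let $\mathbf i_{-l}$ and $\mathbf j_{-l}$ omit coordinate $l$. Index the rows of square $l$ by $\mathbf i_{-l}$ and its columns by $\mathbf j_{-l}$. View each row vector and column vector as a $2\times2$ array, and extend it to a $3\times3$ array:

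- A row vector becomes $p^l(\mathbf i_{-l})$, whose third column is zero and whose columns each sum to zero.
- A column vector becomes $q^l(\mathbf j_{-l})$, whose third row is zero and whose rows each sum to zero.

The desired entry of square $l$ is then $\sum_{u,v\le3}p_{uv}q_{uv}$. Define
$$\Phi(\mathbf i,\mathbf j)=\sum_lp^l(\mathbf i_{-l})_{i_l,j_l},\qquad\Psi(\mathbf i,\mathbf j)=\sum_lq^l(\mathbf j_{-l})_{i_l,j_l}.$$
Fix $l$, $\mathbf i_{-l}$ and $\mathbf j_{-l}$, and let $(i_l,j_l)=(u,v)$ vary. The other summands of $\Phi$ do not depend on $v$, and the other summands of $\Psi$ do not depend on $u$. So $\Phi=\phi(u)+p_{uv}$ and $\Psi=\psi(v)+q_{uv}$ for some $\phi$ and $\psi$. The zero sums cancel the cross terms, which gives
$$\sum_{u,v}p_{uv}q_{uv}=-\Big(\sum_u\phi(u)\Big)\Big(\sum_v\psi(v)\Big)+\sum_{u,v}\Phi(\mathbf i,\mathbf j)\Psi(\mathbf i,\mathbf j).$$
Thus each entry is one private product plus nine products $\Phi\Psi$. Each product $\Phi\Psi$ is used by exactly $L$ entries, one in each square.

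**One step.** Take a product of inner dimension $4D'$, and cut its rows and columns into blocks of length $N_0$. Apply the identity to every pair of blocks and every four inner coordinates, and sum over the inner coordinates. We obtain products of inner dimension $D'$ whose rows and columns are indexed by the blocks. Each position in $[N_0]^2$ uses one private product and nine shared ones.

We can apply the step again to each resulting product, using blocks of blocks. A product reached through $i$ shared choices is used by exactly $L^i$ positions of the combined block.

**One round.** Perform $8j$ nested steps, but freeze a branch as soon as it makes its $j$th shared choice. For each position, the number of frozen and unfrozen branches together is at most
$$\sum_{i\le j}\binom{8j}i9^i\le(72e)^j\le R.$$
A frozen product is used by exactly $s$ positions. In an unfrozen product, the inner dimension has been divided by $4^{8j}=R^2$. For each position, merge its unfrozen products by concatenating their factors. The merged product has $1/R$ times the original inner dimension, after padding with zeros.

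**All rounds.** Pad the inner dimension to $R^{h+1}$. Perform $h$ rounds, each on the merged products of the previous round. The final merged products have inner dimension $R$, and they give the first sum in (3). Put $N=N_0^{8jh}$.

Each position has at most $hR$ frozen products. Split each frozen product into submatrices according to the block coordinates introduced after it was frozen. Each submatrix is indexed by $(I,J)$ and is still used by exactly $s$ positions. These give the second sum in (3).

Every operation on the factors was linear. There are $\mathrm{poly}(N)$ of them per row or column. ∎

### B.4 The proof of Lemma 2

**Parameters.** Take $j=\lfloor\eta\log E/16\rfloor$ and $L=4^{\lceil100/\eta\rceil}$. For large $n$, this gives $R\le E^{\eta/2}$ and $E\le s^{0.16}$. Let $h\ge1$ be least with $R^{h+1}\ge D$, so that $h=O(1)$. Both $N$ and $s$ are $(DE)^{O_\eta(1)}$. By choosing $c_\eta$ small, we make them an arbitrarily small fixed power of $n$.

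After padding, index the rows by $(I,u,u')$ and the groups by $(J,v,v')$, with $u,u',v,v'\in[N]$. Put $w=(u,v)$ and $w'=(u',v')$. An output is a tuple $(I,J,w,w')$, and $e\in[E]$ indexes the columns in its group.

**Small integers.** For each $e$, apply Lemma 7 to the $e$th columns of $XY$, using the block coordinates $w$. Reduce every private factor and every shared entry modulo 2, and then add the terms over the integers. This defines
$$U(e)=\sum_\tau a_{w,\tau}(I,u')\,b_{w,\tau}(J,v',e)+\sum_{B\ni w}c_B(I,J,w',e).$$
It satisfies $U(e)\equiv K(e)\pmod2$ and $0\le U(e)\le(h+1)R$. The factors $a$ do not depend on $e$, because they are functions of $X$ alone.

Do the same for $X'Y'$ modulo $P$, using the block coordinates $w'$:
$$U'(e)=\sum_{\tau'}a'_{w',\tau'}(I,u)\,b'_{w',\tau'}(J,v,e)+\sum_{B'\ni w'}c'_{B'}(I,J,w,e).$$
Then $U'(e)\equiv K'(e)\pmod P$, so
$$\sum_eU(e)U'(e)\equiv\sum_eU(e)K'(e)\pmod P.$$
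The right side lies in $[0,E(h+1)R]$, which is below $E^2\le P$. It is therefore determined by its residue, and its parity is the answer. It remains to compute the left side for every output.

**Preparing the terms.** All factors are computed in time $(n+n'E)\,\mathrm{poly}(N)\,n^{o(1)}\le nn'$. The family $\mathcal B$ has at most $N^2hR/s$ sets. So the shared entries, over all $e$, number $O(nn'EhR/s)=O(nn')$. They form matrix products with sides at least $\sqrt n/N$ and inner dimension a small power of $n$. By (F1), each entry costs $n^{o(1)}$.

**Multiplying the terms.** Expand $U(e)U'(e)$. Each output has at most $((h+1)R)^2=O(E^\eta)$ pairs of terms. We show that the sum over $e$ costs $n^{o(1)}$ per output and pair of terms.

1. *Private times private.* The sum is $aa'\sum_ebb'$. The inner sum does not depend on $I$, so we compute it once for all $n/N^2\ge E$ values of $I$.

2. *Shared times private.* The sum is
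$$a'_{w',\tau'}(I,u)\sum_ec_B(I,J,w',e)\,b'_{w',\tau'}(J,v,e).$$
Fix $J,B,w',\tau'$. As $I$ and $w\in B$ vary, the inner sums form the product of an $(n/N^2)\times E$ matrix and an $E\times s$ matrix. We have $n/N^2\ge s$ and $E\le s^{0.16}$, so (F1) applies to blocks of $s$ rows.

3. *Private times shared.* This is symmetric to case 2.

4. *Shared times shared.* The sum is
$$\sum_ec_B(I,J,w',e)\,c'_{B'}(I,J,w,e).$$
Fix $I,J,B,B'$. As $w'\in B'$ and $w\in B$ vary, these sums form the product of an $s\times E$ matrix and an $E\times s$ matrix. Again (F1) applies.

In cases 2–4, each entry of each matrix product corresponds to one output and one pair of terms. The total time is $n^{1+o(1)}n'E^\eta$. ∎

## Appendix C: The proofs of Theorems 3 and 4

### C.1 Segment search

**Lemma 8.** For each integer $r\ge16$ there is $c_r>0$ such that the following holds. Fix $M\ge1$ and $\gamma>0$ with $\gamma M^{1/4+3/r}\le c_r$, and put $\kappa=\lceil10\gamma\log n\rceil$. Suppose $Z$ pairs have $\langle x,y\rangle\in\mathcal A$. Then Algorithm 1 reports all of them with probability at least $1-n^{-11}$, in expected time
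$$n^{o(1)}\big(n^22^{-\kappa/8}+Z2^{\kappa/4}\big).$$

*Proof.* Pad the dimension to $C_r$ if necessary, which only changes $c_r$. Each segment has $E\le S\,2^{C_r\kappa}\le2^{(C_r+1)\kappa}$ columns. Let $P=3^a$ be the least power of 3 that is at least $E^2$, so that $a=O_r(\kappa)$.

Apply Lemma 6 for each message $g$, with modulus 2 for $K$ and modulus $P$ for $K'$. Its row factor does not depend on $g$. So the results combine into one factorization of $K$ and one of $K'$, with the bits $\chi_y$ absorbed in the columns. Their inner dimension satisfies
$$\log D=O_r(\kappa M^{1/4+2/r}\log M)=O_r(\kappa M^{1/4+3/r}).$$

Put $\eta=1/(8(C_r+1))$, which depends only on $r$. If $c_r$ is small enough, then $D,E\le n^{c_\eta}$, and the factors can be built in time $n^{3/2}$. Lemma 2 computes all parities in time
$$n^{2+o(1)}E^\eta/S\le n^{2+o(1)}2^{-\kappa/8}.$$

For a fixed pair $(x,y)$, exactly one message $g$ has $K'_{x,(y,g)}=1$. The parity for a query and a segment is therefore the sum modulo 2 of $\chi_y$ over the keys whose decoded inner product lies in $\mathcal A$. By Lemma 1, the expected number of such pairs is at most $Z+n^22^{-\kappa}$. Every odd parity requires one of them, and reading a segment costs $Sn^{o(1)}$. This gives the time bound.

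A pair with $\langle x,y\rangle\in\mathcal A$ is decoded correctly with probability at least $1-2^{-\kappa}$. Its segment then has odd parity with probability $1/2$. So $O(\log n)$ repetitions find all such pairs with the stated probability. ∎

### C.2 Reporting

**Proof of Theorem 3(a).** Replace $x$ by $(x,-x)$ and $y$ by $(y^+,y^-)$, its positive and negative parts. Inner products are unchanged, and $y$ is now nonnegative. Put $\kappa=\lceil10\gamma\log n\rceil$, and write
$$y_i=\sum_a\hat y_{i,a}2^{a\kappa},\qquad0\le\hat y_{i,a}<2^\kappa.$$
The vector $\hat y$ has dimension at most a constant $M=O(d\beta/\gamma)$.

We treat each of the $O(\log n)$ scales $1\le2^j\le dn^{2\beta}$ separately. Draw $\xi$ uniformly from $[2^{-\kappa-j},2^{1-\kappa-j}]$. Choose integers $\hat x_{i,a}\in[0,2^{3\kappa})$ such that $2^{-3\kappa}\hat x_{i,a}$ is within $2^{-3\kappa}$ of $\xi x_i2^{a\kappa}$ modulo 1. Only $O(\log n)$ bits of $\xi$ are needed for this. Then
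$$2^{-3\kappa}\langle\hat x,\hat y\rangle\equiv\xi\langle x,y\rangle\pmod1$$
up to an error of at most $M2^{-2\kappa}\le2^{-\kappa}/4$.

Let $\mathcal A$ consist of the integers $T$ for which $2^{-3\kappa}T\bmod1$ lies in $[2^{-\kappa}/2,\ 5\cdot2^{-\kappa}]$. If $2^j\le\langle x,y\rangle<2^{j+1}$, then $\xi\langle x,y\rangle\in[2^{-\kappa},4\cdot2^{-\kappa}]$. Hence $\langle\hat x,\hat y\rangle\in\mathcal A$.

Now suppose $\langle x,y\rangle\le0$. Acceptance requires $\xi\langle x,y\rangle\bmod1$ to lie in $[2^{-\kappa}/4,\ 6\cdot2^{-\kappa}]$. The number $-\xi\langle x,y\rangle$ is uniform on $[H,2H]$ for some $H\ge0$. If $H<1/4$, acceptance is impossible. Otherwise its probability is at most
$$6\cdot2^{-\kappa}(H+2)/H\le54\cdot2^{-\kappa}.$$

So at most $Z+54n^22^{-\kappa}$ pairs are accepted in expectation. We list them with Lemma 8 and keep those with $\langle x,y\rangle>0$. Over all scales, the expected time is
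$$n^{o(1)}\big(n^{2-1.25\gamma}+Zn^{2.5\gamma}\big)=O(n^{2-\gamma}+Zn^{3\gamma}).$$

It remains to check the hypothesis of Lemma 8. Put $\theta=1/4+3/r$, and choose $r$ so large that $\theta/(1-\theta)\le1/3+\varepsilon$. Then
$$\gamma M^\theta=O\big(\gamma^{1-\theta}(d\beta)^\theta\big)=O(c_\varepsilon^{1-\theta}),$$
with absolute implied constants. This is at most $c_r$ when $c_\varepsilon$ is small. ∎

**Proof of Theorem 3(b).** Reduce all entries modulo a random prime $p\in[2^{2\kappa},2^{2\kappa+1}]$, and let $\mathcal A$ be the multiples of $p$. Every orthogonal pair is accepted. A nonzero inner product has $O(\log n)$ prime factors, so it is accepted with probability at most $2^{-\kappa}$. Apply Lemma 8 with $M=d$ and $3/r\le\varepsilon$, and check each listed pair. ∎

### C.3 Attention

**Proof of Theorem 4.** We may assume that $t$ is large and $k=\lfloor t^{4/5}\rfloor$.

*Causal masking.* Pad the length to a power of two and halve the sequence recursively. The pairs $j<i$ split into square blocks, each pairing the queries of a right half with the keys of the matching left half. There are $O(t/n)$ blocks of each side length $n$, and each query lies in $O(\log t)$ blocks. It suffices to find each query's top $k$ keys in each block and merge the lists, together with the token $j=i$. Blocks with $n\le t^{0.9}$ are evaluated directly, in total time $\tilde O(t^{1.9})$.

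*Selection in a large block.* Here $k\le n^{8/9}$. Scale the queries and keys to integers. Use $(t+1)\langle q_i,k_j\rangle+j$ as the score, which preserves the order and breaks ties.

Each query samples $\lceil\sqrt n\rceil$ keys of the block. It takes the $\lceil2n^{0.4}\rceil$th largest sampled score as its threshold. By Chernoff bounds, the number of keys above the threshold lies between $n^{0.9}$ and $4n^{0.9}$, except with probability $\exp(-n^{\Omega(1)})$.

The score minus the threshold is an inner product in dimension $d+2$, with integer entries bounded by $n^{O(\beta)}$. Theorem 3(a) lists all pairs above their thresholds, with $\gamma=c_\varepsilon(d\beta)^{-1/3-\varepsilon}$ after $c_\varepsilon$ is decreased. Since $\gamma\le1/50$, the expected time is
$$O(n^{2-\gamma}+n^{1.9+3\gamma})=O(n^{2-\gamma}).$$
Sorting the lists gives the top $k$ keys. Summed over all blocks, the time is $O(t^{2-\gamma})$ and the failure probability is $O(t^{-8})$.

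*Outputs.* Let $T_i$ be the top set of position $i$, and put $V=\max_j\|v_j\|_\infty$. Every $j\le i$ outside $T_i$ has $a_{i,j}\le1/k$. Evaluate the contribution of $T_i$ directly. Estimate the rest by averaging
$$i\,a_{i,j}v_j\,\mathbf 1[j\notin T_i]$$
over $\lceil t^{0.9}\rceil$ independent uniform samples $j\le i$.

This estimator is unbiased. Each coordinate of a sample is at most $(t/k)V$ in absolute value and has second moment at most $(t/k)V^2$. By Bernstein's inequality, the error is $O(t^{-0.35}\sqrt{\log t})\,V$ for all positions and coordinates, with probability at least $1-t^{-2}$.

The same estimator with $v_j$ replaced by 1 is within $O(t^{-0.35}\sqrt{\log t})$ of 1. The unknown normalizer $z_i$ cancels in the ratio of the two estimates. We compute this ratio from the scores minus their known maximum, with $O(\log t)$ bits of precision. It is within $t^{-1/3}V$ of $o_i$ for large $t$. This stage takes time $\tilde O(t^{1.9})$. ∎

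## Appendix D: Discussion on future work

**More moduli.** An analogue of Lemma 2 for more than two primes would allow smaller moduli and suggests a larger saving. Our proof stops at two, because a product of three shared terms is no longer a matrix product.

**Token-by-token decoding.** The shared terms of Lemma 7 mix different queries. We do not know whether the same saving is possible when each query depends on the previous output.

**Higher output precision.** Sonar lists the important tokens exactly but samples the rest. We do not know how to reach arbitrary inverse-polynomial error in the same time.
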